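\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\CBM}{\mathsf{CBM}}
\newcommand{\WADD}{\mathsf{WADD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Recovery in Locally Private Censored Block Models: A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seif, Xie, Goldsmith and Poor gave a condition under which a semidefinite program exactly recovers the communities of a censored block model after randomized response. We give a short proof of their theorem from the spectral theorem and the inequalities of Jensen and Markov. Earlier arguments that reach the sharp recovery threshold import an optimal bound on the norm of a sparse random matrix. We observe that a weaker bound is enough, and we prove it by expanding a power series. A separate refinement handles parameters that approach the threshold as the graph grows. We also deduce the detection delay of the associated CUSUM test without any theorem from sequential analysis.
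\end{abstract}

\section{Introduction}

Community detection asks for a hidden partition of the vertices of a network, given noisy information about pairs of vertices. In the censored block model (CBM), each pair among $n$ vertices is observed with probability $p$. An observation reports whether the two vertices lie in the same community, and it is wrong with probability $\zeta<1/2$. For $p=a\log(n)/n$ with $a$ and $\zeta$ fixed, the threshold for recovering every label is $a(\sqrt{1-\zeta}-\sqrt{\zeta})^2=1$, and a semidefinite program (SDP) attains it \cite{hwx2,bandeira}.

When the observations are sensitive, each can be randomized before it is released. Seif, Xie, Goldsmith and Poor \cite{seif} studied this form of local differential privacy for a stream of CBMs whose communities change at an unknown time. Their main recovery theorem \cite[Theorem IV.1]{seif} says that the SDP still finds the communities when the privacy budget is logarithmic in $n$. The delay guarantee for their locally private change detector \cite[Theorem IV.5]{seif} rests on it.

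The hard part of the recovery proof lies in a quoted result: the centered adjacency matrix $\mb W$ has norm $\mathcal O(\sqrt{np})$. The argument needs only
\begin{equation}\label{eq:need}
\|\mb W\|=o\big(\sqrt{np\log n}\big).
\end{equation}
General matrix concentration inequalities, applied edge by edge, give $\mathcal O(\sqrt{np\log n})$ and just miss \eqref{eq:need}; see the discussion in \cite[Section 2]{bandeira}.

We work row by row. The upper triangle of $\mb W$ has independent rows, so its Gram matrix is a sum of $n$ independent rank-one matrices. The top eigenvalue of this sum obeys the same bound as the fullest bin when $n$ balls are thrown into $n$ bins. This replaces $\log n$ by $\log n/\log\log n$, which gives \eqref{eq:need}.

The complete proof of the recovery theorem consists of Appendix~\ref{app:tools} and Appendix~\ref{app:main}, and it quotes no result about random matrices. The remaining appendices treat a noise level that varies with $n$ and the detection delay. We do not revisit the central privacy mechanisms or the converse bounds of \cite{seif}.

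\paragraph{Related Works}
The dual certificate we use is due to Abbe, Bandeira, Bracher and Singer \cite{abbs}. They analyzed it with the matrix Bernstein inequality, which loses a factor of two in the threshold as $\zeta\to1/2$. Hajek, Wu and Xu \cite{hwx1,hwx2} reached the sharp constant by comparing the smallest signed degree with $\|\mb W\|$, and we keep that comparison. Their norm bound, which is the one quoted in \cite{seif}, combines symmetrization, Seginer's theorem \cite{seginer} and Talagrand's inequality. Bandeira \cite{bandeira} uses the bound of \cite{bvh} for the same purpose. Feige and Ofek \cite{fo} give a combinatorial route to such bounds.

The tools behind our norm estimate are also known. Lemma~\ref{lem:trace} is a rank-one case of the Golden--Thompson inequality \cite{ft}, which we prove directly. Iterating it is the method of Ahlswede and Winter \cite{aw}, and the outcome is a case of the matrix Chernoff bound \cite{tropp}. Sums of independent rank-one matrices were treated by Rudelson \cite{rudelson} and Oliveira \cite{oliveira}. Harvey and Olver \cite{ho} used the $\log n/\log\log n$ range of the matrix Chernoff bound to construct spectrally thin trees. Our contribution is the observation that this range, applied to rows, already yields the sharp recovery threshold. We are not aware of an earlier proof along these lines.

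Close to the threshold, Fei and Chen \cite{fc} show for fixed $\zeta$ that a relative margin of order $(\log n)^{-1/2}$ suffices for the SDP. Our refinement needs no margin. It eliminates the vertices of large signed degree by a Schur complement step, an idea used by Guo, Fang and Lu \cite{gfl} for block models with many communities. It also uses monotonicity of the SDP \cite{fk} and the exponential tilting of Bahadur and Rao \cite{br}. For Laplacians with a fixed sub-Gaussian entry distribution, Campbell, Luh and O'Rourke \cite{clo} determine the limiting law of the extreme eigenvalues by resolvent methods.

\paragraph{Notation}
Matrices and vectors are set in bold. We write $\mb I$ for the identity, $\mb 1$ for the all-ones vector, and $\mb J=\mb 1\mb 1^T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\succeq$ is the semidefinite order, and $x^+=\max\{x,0\}$. Logarithms are natural. Limits are taken as $n\to\infty$, and parameters may depend on $n$ unless they are called fixed.

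\section{Problem Setup}

\subsection{Data Model}

Let $\bs\in\{\pm1\}^n$, $0<p\le1$ and $0<\zeta<1/2$. A matrix $\mb A\sim\CBM(\bs,p,\zeta)$ is symmetric with zero diagonal. For $i<j$, the aligned entries $X_{ij}=\sigma_i\sigma_jA_{ij}$ are independent, with
\[
X_{ij}=\begin{cases}
+1&\text{with probability }\alpha=p(1-\zeta),\\
-1&\text{with probability }\beta=p\zeta,\\
0&\text{with probability }1-p.
\end{cases}
\]
Three derived quantities are used throughout:
\[
\mu=\alpha-\beta,\quad h=(\sqrt\alpha-\sqrt\beta)^2,\quad \theta=\log\sqrt{\alpha/\beta}.
\]
The labels are estimated from the program
\begin{equation}\label{eq:sdp}
\max_{\mb Y}\ \tr(\mb A\mb Y)\quad\text{s.t.}\quad \mb Y\succeq\mb 0,\ \ Y_{ii}=1\ \text{for all } i.
\end{equation}
The estimate $\hat{\bs}\in\{\pm1\}^n$ comes from a maximizer by any fixed rounding rule that sends each matrix $\mb s\mb s^T$, $\mb s\in\{\pm1\}^n$, to $\mb s$ or $-\mb s$.

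\begin{definition}[Exact Recovery]
Let $P_e$ be the probability that $\bs\bs^T$ is not the unique maximizer of \eqref{eq:sdp}. Exact recovery holds if $P_e\to0$. In that case $\Pr(\hat{\bs}=\pm\bs)\to1$.
\end{definition}

\subsection{Graph Perturbation Mechanism}

Given a budget $\epsilon>0$, put $\kappa=1/(e^\epsilon+2)$. Independently for each $i<j$, the mechanism of \cite{seif} keeps $A_{ij}$ with probability $1-2\kappa$ and changes it to each of the other two symbols with probability $\kappa$. Since $(1-2\kappa)/\kappa=e^\epsilon$, the release is $\epsilon$-edge locally differentially private.

Tildes mark quantities that belong to the released matrix $\tilde{\mb A}$. Its law is $\CBM(\bs,\tilde p,\tilde\zeta)$, where
\begin{equation}\label{eq:tilde}
\tilde\alpha=(1-3\kappa)\alpha+\kappa,\qquad \tilde\beta=(1-3\kappa)\beta+\kappa,
\end{equation}
$\tilde p=\tilde\alpha+\tilde\beta$, and $\tilde\zeta=\tilde\beta/\tilde p\in[\zeta,1/2)$. In particular, $\tilde P_e$ is the failure probability of \eqref{eq:sdp} with input $\tilde{\mb A}$.

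\subsection{Detection Procedure}

Independent released graphs $\tilde{\mb A}_1,\tilde{\mb A}_2,\dots$ have known labels $\bs^\pre$ before an unknown time $\nu$, and unknown labels $\bs^\post\ne\pm\bs^\pre$ from time $\nu$ on. Let $\hat{\bs}_t$ be the estimate computed from $\tilde{\mb A}_t$, and let $f_{\bs}$ be the mass function of $\CBM(\bs,\tilde p,\tilde\zeta)$. The adaptive CUSUM test \cite[Algorithm 1]{seif} sets $S_1=0$ and, for $t\ge2$,
\[
S_t=S_{t-1}^++\Delta_t,\qquad
\Delta_t=\log\frac{f_{\hat{\bs}_{t-1}}(\tilde{\mb A}_t)}{f_{\bs^\pre}(\tilde{\mb A}_t)}.
\]
It stops at $T_{\rm L}=\inf\{t:S_t\ge b\}$. Its worst-case average detection delay \cite{lorden} is
\[
\WADD(T_{\rm L})=\sup_{\nu\ge1}\operatorname{ess\,sup}\E_\nu\big[(T_{\rm L}-\nu+1)^+\mid\mathcal F_{\nu-1}\big],
\]
where $\mathcal F_{\nu-1}$ is the history before the change.

\section{Theoretical Analysis}

We state the recovery results first and then the delay guarantee. The proofs are in the appendices. Table~\ref{tab:compare} lists the steps that they replace.

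\begin{table}[t]
\caption{Ingredients of the two proofs.}\label{tab:compare}
\centering
\begin{tabular}{|p{0.17\columnwidth}|p{0.34\columnwidth}|p{0.30\columnwidth}|}
\hline
Step & In \cite{seif} & Here\\
\hline\hline
Noise norm & Optimal bound quoted from \cite{hwx1} & Proved in Lemmas \ref{lem:trace} and \ref{lem:norm}\\
\hline
Degree tail & Asymptotic expansion of an optimized exponent & The identity in \eqref{eq:facts}\\
\hline
Delay & Quoted lower bound, and upper bound from \cite{xmx} & Markov's inequality on blocks of time\\
\hline
\end{tabular}
\end{table}

\subsection{Conditions for Exact Community Recovery}\label{sec:recovery}

\paragraph{Fixed Noise Level}
Part (i) of the following theorem is \cite[Theorem IV.1]{seif}, with an explicit error rate. Part (ii) covers logarithmic degrees, where the constant in the condition is sharp.

\begin{theorem}\label{thm:main}
Fix $\zeta\in(0,1/2)$, let $p=a\log(n)/n$, and suppose that
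\begin{equation}\label{eq:threshold}
a\big(\sqrt{1-\zeta}-\sqrt\zeta\big)^2>\frac{\sqrt n}{\sqrt n-1}\cdot\frac{e^\epsilon+1}{e^\epsilon-1}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\epsilon=\Omega(\log n)$ and
\begin{equation}\label{eq:density}
a>\frac{2(n^{3/2}-n)}{(n-1)\log n},
\end{equation}
then $\tilde P_e=\mathcal O(n^{-3/2})$.
\item[(ii)] If $a$ is fixed and $pe^\epsilon\to\infty$, then $\tilde P_e\le n^{-\Omega(1)}$. This includes the budget $\epsilon=\log n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} obtains both parts by applying the next bound to the released graph.

\begin{proposition}\label{prop:bound}
For every CBM with $n\ge3$ and $np\ge\log n$,
\[
P_e\le 2n^{-3/2}+n\exp\left(1-nh+12\sqrt{\frac{nh\log n}{\zeta\log\log n}}\right).
\]
In particular, if $nh\ge\log n$ and $\zeta$ is bounded away from $0$, then
\begin{equation}\label{eq:simple}
P_e\le 2n^{-3/2}+ne^{-(1-o(1))nh}.
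\end{equation}
\end{proposition}

\noindent Appendix~\ref{app:bound} contains the proof.

\begin{remark}[Role of the Sharp Constant]
For fixed $\zeta$, condition \eqref{eq:density} places the model far above the threshold. A matrix Bernstein argument as in \cite{abbs} would therefore also give part (i), at the cost of quoting that inequality. It would not give part (ii) or the next theorem, where no constant factor can be lost.
\end{remark}

\paragraph{Noise Level Depending on $n$}
If both $a$ and $\zeta$ vary with $n$, then \eqref{eq:threshold} can hold with a relative margin of only $\mathcal O(n^{-1/2})$ over the threshold, even under \eqref{eq:density}. The bound \eqref{eq:simple} is not enough there. One further step, with the same norm estimate, covers this case too.

\begin{theorem}\label{thm:uniform}
Let $p=a\log(n)/n$, and let $a$, $\zeta$ and $\epsilon$ depend on $n$ and satisfy \eqref{eq:threshold}. If $\liminf a>1$ and $pe^\epsilon/\log^2n\to\infty$, then $\tilde P_e\to0$.
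\end{theorem}

Both side conditions follow from \eqref{eq:density} when $\epsilon\ge c\log n$ for a fixed $c>1/2$. The appendix of \cite{seif} uses a variant of \eqref{eq:density}, with $\epsilon=c\log n$ and with $n^c-1$ in place of $n-1$. That variant says $p(e^\epsilon-1)>2(\sqrt n-1)$, so it gives the second side condition for every $c>0$. The first is automatic from \eqref{eq:threshold} when $\zeta$ is fixed.

Theorem~\ref{thm:uniform} follows from a statement that does not involve privacy. Both are proved in Appendix~\ref{app:critical}.

\begin{proposition}\label{prop:critical}
If $\liminf np/\log n>1$ and
\[
nh-\log n+\tfrac12\log\log n\to\infty,
\]
then $P_e\to0$.
\end{proposition}

The $\log\log n$ term has the same form as in the necessary and sufficient condition of Mossel, Neeman and Sly \cite{mns} for planted bisection.

\begin{remark}[Small Budgets]
When $\zeta$ varies, some restriction on $c$ is necessary. Take $p=3/\sqrt n$ and $\epsilon=c\log n$ with $0<c<1/2$, and choose $\zeta$ so that $nh=2\log n$. Then \eqref{eq:threshold} and \eqref{eq:density} hold for large $n$. However, \eqref{eq:tilde} and \eqref{eq:facts} below give $n\tilde h\le n\mu^2/(2\kappa)\le nph/\kappa\to0$. Two labelings that differ at one vertex produce laws with Hellinger affinity $(1-\tilde h)^{n-1}\to1$, so no estimator recovers both.
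\end{remark}

\subsection{Guarantee on Detection Delay}\label{sec:delay}

The Kullback--Leibler divergence of the released post-change law from the released pre-change law is
\[
\tilde I_0=\tilde\theta\tilde\mu\bigg[\binom n2-\sum_{i<j}\sigma_i^\pre\sigma_j^\pre\sigma_i^\post\sigma_j^\post\bigg].
\]
The next result is \cite[Theorem IV.5]{seif}. As in the proof given there, $n$ and $\gamma$ grow together.

\begin{theorem}[Detection Delay]\label{thm:delay}
Assume the hypotheses of Theorem~\ref{thm:main}(i). If $b=\log\gamma$ and $\tilde I_0=o(\log\gamma)$, then
\[
\WADD(T_{\rm L})=(1+o(1))\frac{\log\gamma}{\tilde I_0}.
\]
\end{theorem}

Appendix~\ref{app:delay} contains the proof. The error rate in Theorem~\ref{thm:main}(i) matters here. After a wrong estimate, the mean of the next increment can be negative and of order $n\tilde I_0$, so the proof uses $\tilde P_e=o(1/n)$.

\section{Conclusion and Discussion}

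Exact recovery after randomized response follows from a scalar Chernoff bound and a rank-one trace inequality. An optimal spectral norm estimate is not needed, even at the threshold. The price is quantitative: our norm bound saves only a factor $\sqrt{\log\log n}$, so near the threshold it is informative only for very large $n$. It would be interesting to see whether the same row-by-row estimate also shortens the analysis of centrally private estimators and of models with several communities.

\begin{thebibliography}{99}

\bibitem{seif}
M.~Seif, L.~Xie, A.~J. Goldsmith, and H.~V. Poor, ``Differentially private online community detection for censored block models: Algorithms and fundamental limits,'' \emph{IEEE Trans. Inf. Forensics Security}; arXiv:2405.05724.

\bibitem{abbs}
E.~Abbe, A.~S. Bandeira, A.~Bracher, and A.~Singer, ``Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~1, 2014.

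\bibitem{aw}
R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{br}
R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.

\bibitem{bandeira}
A.~S. Bandeira, ``Random Laplacian matrices and convex relaxations,'' \emph{Found. Comput. Math.}, vol.~18, 2018; arXiv:1504.03987.

\bibitem{bvh}
A.~S. Bandeira and R.~van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol.~44, 2016.

\bibitem{clo}
A.~Campbell, K.~Luh, and S.~O'Rourke, ``Universality for the extreme eigenvalues of Laplacian random matrices,'' arXiv:2610.09076, 2026.

\bibitem{fc}
Y.~Fei and Y.~Chen, ``Achieving the Bayes error rate in synchronization and block models by SDP, robustly,'' arXiv:1904.09635, 2019.

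\bibitem{fk}
U.~Feige and J.~Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.

\bibitem{fo}
U.~Feige and E.~Ofek, ``Spectral techniques applied to sparse random graphs,'' \emph{Random Struct. Algorithms}, vol.~27, 2005.

\bibitem{ft}
P.~J. Forrester and C.~J. Thompson, ``The Golden--Thompson inequality: Historical aspects and random matrix applications,'' arXiv:1408.2008, 2014.

\bibitem{gfl}
S.~Guo, E.~X. Fang, and J.~Lu, ``Tightness and error exponents of SDP with logarithmically many communities,'' arXiv:2610.09303, 2026.

\bibitem{hwx1}
B.~Hajek, Y.~Wu, and J.~Xu, ``Achieving exact cluster recovery threshold via semidefinite programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.

\bibitem{hwx2}
B.~Hajek, Y.~Wu, and J.~Xu, ``Achieving exact cluster recovery threshold via semidefinite programming: Extensions,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.

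\bibitem{ho}
N.~J.~A. Harvey and N.~Olver, ``Pipage rounding, pessimistic estimators and matrix concentration,'' in \emph{Proc. SODA}, 2014.

\bibitem{lorden}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.

\bibitem{mns}
E.~Mossel, J.~Neeman, and A.~Sly, ``Consistency thresholds for the planted bisection model,'' \emph{Electron. J. Probab.}, vol.~21, 2016.

\bibitem{oliveira}
R.~I. Oliveira, ``Sums of random Hermitian matrices and an inequality by Rudelson,'' \emph{Electron. Commun. Probab.}, vol.~15, 2010.

\bibitem{rudelson}
M.~Rudelson, ``Random vectors in the isotropic position,'' \emph{J. Funct. Anal.}, vol.~164, 1999.

\bibitem{seginer}
Y.~Seginer, ``The expected norm of random matrices,'' \emph{Combin. Probab. Comput.}, vol.~9, 2000.

\bibitem{tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

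\bibitem{xmx}
L.~Xie, G.~V. Moustakides, and Y.~Xie, ``Window-limited CUSUM for sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\end{thebibliography}

\appendices

\section{Basic Tools}\label{app:tools}

Let $\mb X=(X_{ij})$ be the aligned matrix and $d_i=\sum_jX_{ij}$ the signed degree of vertex $i$. Put
\[
\mb D=\diag(d_i),\quad \mb L=\mb D-\mb X,\quad \mb W=\mb X-\mu(\mb J-\mb I).
\]
The matrix $\mb W$ has zero diagonal. Its entries above the diagonal are independent and centered, with variance at most $p$. We use three scalar facts:
\begin{equation}\label{eq:facts}
\E e^{-\theta X_{12}}=1-h,\quad \theta^2p\le\frac h\zeta,\quad ph\le\mu^2\le2ph.
\end{equation}
The expectation equals $1-p+2\sqrt{\alpha\beta}$, which gives the first. The second follows from $\theta\le\sqrt{\alpha/\beta}-1=\sqrt{h/\beta}$. The third follows from $\mu^2=h(\sqrt\alpha+\sqrt\beta)^2$.

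\subsection{Ancillary Lemmas}

\begin{lemma}[Dual Certificate]\label{lem:cert}
If $\mb L$ is positive definite on $\mb 1^\perp$, then $\bs\bs^T$ is the unique maximizer of \eqref{eq:sdp}. This hypothesis holds whenever $\mb D-\mb W\succ\mb 0$.
\end{lemma}

\begin{proof}
Conjugation by $\diag(\bs)$ preserves feasibility and turns $\mb A$ and $\bs\bs^T$ into $\mb X$ and $\mb J$. Since $\mb L\mb 1=\mb 0$, the hypothesis gives $\mb L\succeq\mb 0$, with kernel spanned by $\mb 1$. For feasible $\mb Y$,
\[
\tr(\mb X\mb J)-\tr(\mb X\mb Y)=\tr(\mb L\mb Y)\ge0.
\]
Equality puts the range of $\mb Y$ inside that kernel, so $\mb Y=\mb J$. Finally, $\mb x^T\mb L\mb x=\mb x^T(\mb D-\mb W)\mb x+\mu\|\mb x\|^2$ for $\mb x\perp\mb 1$.
\end{proof}

\begin{lemma}[Rank-One Update]\label{lem:trace}
If $\mb S\succeq\mb 0$, $r>0$ and $\|\mb z\|^2\le r$, then
\[
\tr e^{\mb S+\mb z\mb z^T}\le\tr e^{\mb S}+\frac{e^r-1}{r}\,\mb z^Te^{\mb S}\mb z.
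\]
\end{lemma}

\begin{proof}
Write $\mb z=\sqrt t\,\mb u$ with $\|\mb u\|=1$, and expand $(\mb S+t\mb u\mb u^T)^k$ into $2^k$ products. A product with $j\ge1$ factors $t\mb u\mb u^T$ has trace
\[
t^j\prod_{l=1}^j\mb u^T\mb S^{k_l}\mb u,\qquad k_1+\dots+k_j=k-j.
\]
By the spectral theorem, the numbers $M_m=\mb u^T\mb S^m\mb u$ are the moments of a probability measure on $[0,\infty)$. For $j<k$, Jensen's inequality gives $M_{k_l}\le M_{k-j}^{k_l/(k-j)}$. The trace is therefore at most $t^jM_{k-j}$, and this is also true for $j=k$. There are $\binom kj$ such products, so
\[
\tr(\mb S+t\mb u\mb u^T)^k\le\tr\mb S^k+\mb u^T\big[(\mb S+t\mb I)^k-\mb S^k\big]\mb u.
\]
Divide by $k!$ and sum over $k$. The last term becomes $(e^t-1)\mb u^Te^{\mb S}\mb u$, and $e^t-1\le t(e^r-1)/r$ by convexity.
\end{proof}

\begin{lemma}[Norm of the Noise]\label{lem:norm}
Let $n\ge3$ and $np\ge\log n$. With probability at least $1-2n^{-3/2}$, every row of $\mb W$ has norm at most $3\sqrt{np}$ and
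\[
\|\mb W\|\le\tau:=12\sqrt{\frac{np\log n}{\log\log n}}.
\]
\end{lemma}

\begin{proof}
The number $N$ of nonzero entries in a given row of $\mb X$ satisfies $\E4^N\le e^{3np}$. Hence $\Pr(N>4np)\le(e^3/4^4)^{np}\le n^{-5/2}$. So, except with probability $n^{-3/2}$, every row of $\mb W$ has norm at most $2\sqrt{np}+\mu\sqrt n\le3\sqrt{np}$.

Write $\mb W=\mb U+\mb U^T$ with $\mb U$ strictly upper triangular, and put $r=\log\log n$. Let $\mb z_i^T$ be the $i$th row of $\mb U$ multiplied by $\sqrt{r/(9np)}$, or zero if that row has norm above $3\sqrt{np}$. The vectors $\mb z_i$ are independent and $\|\mb z_i\|^2\le r$. Also $\E\mb z_i\mb z_i^T\preceq\frac r{9n}\mb I$, because the entries of a row are uncorrelated and centered, and truncation only decreases this matrix. Adding the vectors one at a time and applying Lemma~\ref{lem:trace} gives
\[
\E\tr\exp\Big(\sum_i\mb z_i\mb z_i^T\Big)\le n\Big(1+\frac{e^r-1}{9n}\Big)^n\le n^2.
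\]
By Markov's inequality, $\|\sum_i\mb z_i\mb z_i^T\|\le4\log n$ except with probability $n^{-2}$. On the event of the first paragraph no row is truncated, so the sum equals $r\mb U^T\mb U/(9np)$. On both events, $\|\mb W\|\le2\|\mb U\|\le\tau$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bound}}\label{app:bound}

By Lemma~\ref{lem:cert}, recovery succeeds if $\|\mb W\|\le\tau<\min_id_i$. Lemma~\ref{lem:norm} handles the first inequality. For the second, \eqref{eq:facts} and Markov's inequality give
\[
\Pr(d_i\le\tau)\le e^{\theta\tau}(1-h)^{n-1}\le e^{1-nh+\theta\tau}.
\]
By \eqref{eq:facts} again, $\theta\tau\le12\sqrt{nh\log n/(\zeta\log\log n)}$. A union bound over $i$ finishes the proof. \qed

\section{Proofs for Section \ref{sec:recovery}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:tilde}, we have $\tilde\mu=(1-3\kappa)\mu$ and $\tilde\alpha^{1/2}+\tilde\beta^{1/2}\le\sqrt\alpha+\sqrt\beta+2\sqrt\kappa$. The identity $\sqrt h=\mu/(\sqrt\alpha+\sqrt\beta)$ holds with and without tildes, and $\sqrt\alpha+\sqrt\beta\ge\sqrt p$. Therefore
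\begin{equation}\label{eq:loss}
\tilde h\ge\bigg(\frac{1-3\kappa}{1+2\sqrt{\kappa/p}}\bigg)^2h.
\end{equation}
Since $\tilde\zeta\ge\zeta$, the bound \eqref{eq:simple} applies to the released graph as soon as $n\tilde h\ge\log n$.

(i) Condition \eqref{eq:density} says $p>2/(\sqrt n+1)$, so $np^2\ge1$. Also $h=\Omega(p)$, and $\kappa\le n^{-c}$ for some fixed $c>0$. By \eqref{eq:loss},
\[
n\tilde h=\Omega\Big(\frac{np^2}{p+\kappa}\Big)=\Omega\big(n^{\min\{1/2,\,c\}}\big).
\]
Thus \eqref{eq:simple} gives $\tilde P_e=\mathcal O(n^{-3/2})$.

(ii) By \eqref{eq:threshold}, $nh=(1+\delta)\log n$ for a fixed $\delta>0$. Since $\kappa\le\kappa/p\to0$, inequality \eqref{eq:loss} gives $n\tilde h\ge(1+\delta-o(1))\log n$. Thus $\tilde P_e\le2n^{-3/2}+n^{-\delta+o(1)}$. \qed

\subsection{Proofs of Proposition \ref{prop:critical} and Theorem \ref{thm:uniform}}\label{app:critical}

This subsection is not needed for Theorems~\ref{thm:main} and~\ref{thm:delay}.

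\begin{proof}[Proof of Proposition \ref{prop:critical}]
Write $\ell=\log n$. We show that $\mb L$ is positive definite on $\mb 1^\perp$ with probability $1-o(1)$. Raising $\zeta$ at fixed $p$ amounts to changing some entries of $\mb X$ from $+1$ to $-1$. This can only decrease $\mb x^T\mb L\mb x=\sum_{i<j}X_{ij}(x_i-x_j)^2$. Whenever $nh>\ell$, we may therefore raise $\zeta$ until $nh=\ell$.

We now have $(1-o(1))\ell\le nh\le\ell$. Since $2\sqrt{\zeta(1-\zeta)}=1-h/p$ is bounded away from zero, $\zeta\ge\zeta_0$ for a fixed $\zeta_0>0$ and all large $n$. Hence $\theta=\mathcal O(1)$. By \eqref{eq:facts} and the hypothesis,
\begin{equation}\label{eq:scales}
\theta^2p+\theta\mu=\mathcal O(\ell/n),\qquad n(1-h)^{n-1}=o(\sqrt\ell).
\end{equation}
Put $K=1+72/\zeta_0$ and
\[
\mb V=\theta\mb W,\quad \mb H=\mb V+\frac8\ell\mb V^2,\quad \mathcal B=\{i:\theta d_i\le\ell/4\}.
\]
By Lemma~\ref{lem:norm} and \eqref{eq:facts}, with probability $1-o(1)$ we have $\|\mb V\|\le\ell/8$ and $H_{ii}\le72\theta^2np/\ell\le K-1$ for all $i$. We claim that, also with probability $1-o(1)$,
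\begin{equation}\label{eq:claims}
\min_i\theta d_i>K\qquad\text{and}\qquad\sum_{i,j\in\mathcal B,\ i\ne j}H_{ij}^2\le1.
\end{equation}

\emph{Step 1: The claim suffices.}
Split $\mb x\ne\mb 0$ as $\mb u+\mb v$, with $\mb u$ supported on $\mathcal B$ and $\mb v$ on its complement. Since $2\mb v^T\mb V\mb u\le\frac\ell8\|\mb v\|^2+\frac8\ell\|\mb V\mb u\|^2$,
\begin{align*}
\mb x^T\mb V\mb x&\le\mb u^T\mb H\mb u+\tfrac\ell4\|\mb v\|^2\\
&\le K\|\mb u\|^2+\tfrac\ell4\|\mb v\|^2<\theta\,\mb x^T\mb D\mb x.
\end{align*}
So $\mb D-\mb W\succ\mb 0$, and Lemma~\ref{lem:cert} applies.

To prove the claim, let $Q$ be the law under which the $X_{ij}$, $i<j$, are independent with
\[
Q(X_{ij}=x)=\frac{e^{-\theta x}\Pr(X_{ij}=x)}{1-h}.
\]
Under $Q$ each entry is symmetric, and it is nonzero with probability $q=2\sqrt{\alpha\beta}/(1-h)=(p-h)/(1-h)\le p$.

\emph{Step 2: The smallest degree.}
A sum of $N$ independent symmetric signs takes each value with probability at most $(N+1)^{-1/2}$. For $N\sim\mathrm{Bin}(n-1,q)$ we have $\E(N+1)^{-1}\le1/(nq)$. By Jensen's inequality, $Q(d_i=k)\le(nq)^{-1/2}$ for every integer $k$. Hence
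\begin{align*}
\Pr(\theta d_i\le K)&=(1-h)^{n-1}\sum_{k\le K/\theta}e^{\theta k}Q(d_i=k)\\
&\le\frac{e^K(1-h)^{n-1}}{(1-e^{-\theta})\sqrt{nq}}.
\end{align*}
The square of the denominator is $nqh/\alpha\ge2e^{-\theta}nh=\Omega(\ell)$. By \eqref{eq:scales}, the probability is $o(1/n)$. A union bound gives the first part of \eqref{eq:claims}.

\emph{Step 3: The off-diagonal entries.}
Fix $i\ne j$. The entry $H_{ij}$ depends only on the $2n-3$ variables $X_{kl}$ whose pair meets $\{i,j\}$. When $i,j\in\mathcal B$, their sum $d_i+d_j-X_{ij}$ is at most $1+\ell/(2\theta)$. Changing measure on these variables gives
\[
\E\big[H_{ij}^2;\ i,j\in\mathcal B\big]\le e^\theta\sqrt n\,(1-h)^{2n-3}\,\E_QH_{ij}^2.
\]
Under $Q$, each off-diagonal entry of $\mb V$ has mean $-\theta\mu$ and second moment $\theta^2(q+\mu^2)\le2\theta^2p$. The terms of $(\mb V^2)_{ij}=\sum_{k\ne i,j}V_{ik}V_{kj}$ are independent, so \eqref{eq:scales} gives
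\[
\E_Q\big[(\mb V^2)_{ij}^2\big]\le n^2(\theta\mu)^4+n(2\theta^2p)^2=\mathcal O(\ell^2/n).
\]
Thus $\E_QH_{ij}^2=\mathcal O(\ell/n)$. Since $n^2(1-h)^{2n-3}=o(\ell)$, the sum in \eqref{eq:claims} has expectation $o(\ell^2/\sqrt n)$. Markov's inequality gives the second part of \eqref{eq:claims}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We have $\kappa\le\kappa/p=o(1/\log^2n)$, and $nh>\log n$ by \eqref{eq:threshold}. Inequality \eqref{eq:loss}, which holds for all parameters, gives $n\tilde h\ge\log n-o(1)$. Also $\tilde p\ge(1-3\kappa)p$, so $\liminf n\tilde p/\log n>1$. Apply Proposition~\ref{prop:critical} to the released graph.
\end{proof}

\section{Proof for Section \ref{sec:delay}}\label{app:delay}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
All graphs here are released graphs, so we drop the tildes and write $I=\tilde I_0$. Appendix~\ref{app:main} shows that $nh\to\infty$ and $nP_e\to0$.

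\emph{Step 1: One increment.}
For $t\ge\nu$, let $\mb X_t$ be $\mb A_t$ aligned with $\bs^\post$. For a labeling $\mb s$, let $\mathcal P(\mb s)$ be the set of pairs $i<j$ with $s_is_j\ne\sigma_i^\post\sigma_j^\post$. Then
\[
G_t(\mb s):=\log\frac{f_{\bs^\post}(\mb A_t)}{f_{\mb s}(\mb A_t)}=2\theta\sum_{(i,j)\in\mathcal P(\mb s)}X_{t,ij}.
\]
This vanishes if $\mb s=\pm\bs^\post$. Otherwise $m=|\mathcal P(\mb s)|$ lies between $n-1$ and $n^2/4$, and $G_t(\mb s)$ has mean $2\theta\mu m$ and variance at most $4\theta^2pm$. By \eqref{eq:facts}, its standard deviation is at most $((n-1)h)^{-1/2}=o(1)$ times its mean.

The mean of $G_t(\bs^\pre)$ is $I\ge2\theta\mu(n-1)$. Hence $\E|G_t(\bs^\pre)-I|=o(I)$, and for large $n$ we have $\E|G_t(\mb s)|\le nI$ for every $\mb s$. Now $\Delta_t=G_t(\bs^\pre)-G_t(\hat{\bs}_{t-1})$, and $\hat{\bs}_{t-1}$ is independent of $\mb A_t$. So, uniformly in $t>\nu$,
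\[
\E|\Delta_t-I|\le o(I)+nIP_e=o(I).
\]
Fix $\eta\in(0,1)$. By Markov's inequality there is $\rho=o(1)$ such that, for all $s\ge\nu$ and $N\ge1$,
\begin{equation}\label{eq:block}
\Pr\bigg(\sum_{t=s+1}^{s+N}|\Delta_t-I|<\eta NI\bigg)\ge1-\rho.
\end{equation}

\emph{Step 2: Upper bound.}
Take $N=\lceil b/((1-\eta)I)\rceil$, and cut the times from $\nu$ on into consecutive disjoint blocks $\{s,\dots,s+N\}$. The events in \eqref{eq:block} for these blocks are independent of each other and of $\mathcal F_{\nu-1}$. When one of them occurs, $S_{s+N}\ge\sum_{t=s+1}^{s+N}\Delta_t\ge b$, so the test has stopped by the end of that block. Thus $\WADD(T_{\rm L})\le(N+1)/(1-\rho)$.

\emph{Step 3: Lower bound.}
Take $\nu=s=1$ and $N=\lfloor b/((1+\eta)I)\rfloor$. On the event in \eqref{eq:block}, every $t\le N+1$ satisfies $S_t\le\sum_{k=2}^{N+1}|\Delta_k|<b$. Thus $\WADD(T_{\rm L})\ge\E_1T_{\rm L}\ge(1-\rho)N$.

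Since $b/I\to\infty$ and $\eta$ is arbitrary, the two bounds prove the theorem.
\end{proof}

\end{document}
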